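# Which Moment-Based Invariants Come from Prob-Solvable Loops?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moments of a Prob-solvable loop are C-finite sequences in the loop counter. We study the converse: which sequences are the first $k$ moments of a variable of such a loop? For $k\le3$ only the evident conditions are needed. From $k=4$ on there are further constraints. If the variance is $\Theta(n^d)$, the infimum of the asymptotic kurtosis over all Prob-solvable loops is $1$ for even $d$, is $3$ for $d=1$, and is $1+\Theta(d^{-1/2})$ for odd $d$. For every $k\ge4$ we treat pointwise consistent sequences that are polynomials up to decaying exponential terms with real bases. We identify a convex set such that the leading coefficients must lie in its closure, and such that a loop exists whenever they lie in its relative interior. We settle the boundary for four moments with linear variance and leave it open in general. The obstructions come from a limit theorem for random matrix products that needs neither invertibility nor irreducibility. The loops we construct use simultaneous updates.

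## 1 Introduction

Probabilistic programs describe distributions, and moments are a convenient way to summarise them. Bartocci, Kovács and Stankovič [1] introduced *Prob-solvable loops* and showed that every moment of every variable of such a loop has a C-finite closed form in the loop counter $n$. These closed forms, called *moment-based invariants*, are now computed automatically for larger classes of loops [2,3].

```
(A) x := 0                  (B) s := 1 [1/2] -1        (C)
    while true:                 x := 0
      x := x+1 [1/2] x-1        while true:                      ?
                                  x := x+s

    E[x^2] = n                  E[x^2] = n^2               E[x^2] = n
    E[x^4] = 3n^2 - 2n          E[x^4] = n^4               E[x^4] = 2n^2
```
**Fig. 1.** Three sets of invariants, each with $E[x]=E[x^3]=0$.

Consider Fig. 1(C). Its invariants are polynomials, and for each $n$ they are the moments of a distribution, namely the one with mass $\frac14$ at each of $\pm\sqrt{2n}$ and mass $\frac12$ at $0$. The kurtosis is $2$, halfway between the limiting kurtoses of loops (A) and (B). Nevertheless, no Prob-solvable loop has these invariants, whatever auxiliary variables, nonlinear updates and distributions it uses.

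In this paper we ask for the range of the analysis of [1]: *which laws do moment-based invariants obey merely because they come from a loop?* Synthesis from three moments was studied in [4]. The constraints we find first appear at order four. They arise because a loop can produce the scale $n$ by counting, but can produce the scale $\sqrt n$ only through a central limit effect.

**Contributions.** (1) We prove a limit theorem for coefficients of i.i.d. matrix products with polynomially bounded second moment and one subexponential higher moment (Theorem 5). (2) We deduce kurtosis bounds for all Prob-solvable loops with variance $\Theta(n^d)$, exact for $d=1$ and of optimal order for odd $d$ (Theorem 4). (3) For any number of almost polynomial moments, we characterise the invariants of Prob-solvable loops up to the relative boundary of a convex set (Theorem 2). (4) We give exact characterisations for three moments, and for four almost polynomial moments with linear variance (Theorems 1 and 3).

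## 2 Preliminaries

We write $|\cdot|$ for a norm on a finite-dimensional space and $\|Y\|_q=(E|Y|^q)^{1/q}$. The constant $C$ may change from line to line.

### 2.1 C-Finite Sequences

A C-finite sequence equals $\sum_i p_i(n)\theta_i^n$ for all large $n$, with polynomials $p_i$ and nonzero complex *roots* $\theta_i$ [5].

**Definition 1 (Almost polynomial).** A real C-finite sequence is *real-rooted* if its roots are real. It is *decaying* if they lie in $(-1,1)$. It is *almost polynomial* if it is a polynomial plus a decaying sequence.

All invariants in the benchmark table of [1] are almost polynomial. We use the following standard fact.

**Proposition 1.** *Let $f$ be real and C-finite, with $f(n)=O(n^s)$ and $s\ge0$. Then $f(n)/n^s$ has a Cesàro limit $c$, and $n^{-s-1}\sum_{i\le n}f(i)\to c/(s+1)$. If $f\ge0$, $s$ is a positive integer and $f$ is not $O(n^{s-1})$, then $c>0$.*

Indeed, $f(n)/n^s$ is a trigonometric polynomial plus $o(1)$. By almost periodicity, a nonzero, asymptotically nonnegative trigonometric polynomial has positive mean.

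### 2.2 Moments and Gaussian Polynomials

By Richter's theorem, finitely many moments of a distribution can always be matched by a finitely supported distribution [6].

**Definition 2 (Moment bodies).** Let $\mathcal P_d$ consist of the random variables $P(\zeta)$, where $\zeta$ is a standard Gaussian vector of any finite dimension and $P$ is a polynomial of degree at most $d$ with $P(-z)=(-1)^dP(z)$. Put
$$B_{d,s}=\operatorname{conv}\{(E[P],\dots,E[P^s]) : P\in\mathcal P_d\}.$$

For even $d$, the class $\mathcal P_d$ contains the constants, so $B_{d,s}$ is the set of all moment vectors. The set $B_{1,s}$ consists of the vectors with zero odd entries and with $c_{2i}=(2i-1)!!\,t_i$, where the $t_i$ are the moments of a distribution on $[0,\infty)$. In both cases the relative interior is described by positive definiteness of Hankel matrices, namely $(c_{i+j})$ in the first case and $(t_{i+j})$, $(t_{i+j+1})$ in the second. The closure is described by semidefiniteness [6].

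For a Gaussian polynomial $P$ of degree at most $d$, and a $C^1$ function $F$ with polynomially bounded gradient, we have in every dimension [7,8]
$$\|P\|_q\le C_{q,d}\|P\|_2,\qquad E|\nabla P|^2\le d\,E[P^2],\qquad E|F-EF|\le\sqrt{\pi/2}\;E|\nabla F|. \tag{1}$$

We also use three facts about finite-dimensional convex sets [9]. Such a set has the same interior as its closure. Relative interiors commute with linear maps. A closed convex set that contains a line is invariant under translation along it.

## 3 Programming Model: Prob-Solvable Loops and Their Specifications

**Prob-Solvable Loops.** A loop initialises variables $x_1,\dots,x_D$ by constants or independent draws, and then forever repeats the updates
$$x_i:=a_ix_i+P_i(x_1,\dots,x_{i-1})\ \ [p_i]\ \ b_ix_i+Q_i(x_1,\dots,x_{i-1}). \tag{2}$$
The left branch has probability $p_i$, and $P_i,Q_i$ are polynomials. Coefficients are reals or fresh draws. All draws have finite moments of every order.

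We read (2) *simultaneously*, as in the recurrence displayed in [1, Sect. 3]: right-hand sides use the values from the previous iteration. Simultaneous assignments are also part of the language of [3]. The examples in [1] instead execute the assignments in order. Our impossibility results hold under both readings, while our constructions use the simultaneous one.

**Definition 3 (Matrix process).** A *matrix process* is a sequence $X_n=vM_nu$ with $M_n=A_1\cdots A_n$. Here the $A_i$ are i.i.d. real square matrices, $v$ is an independent random row, $u$ is a fixed column, and all entries have finite moments of every order.

Since $E[M_n^{\otimes j}]=(E[A_1^{\otimes j}])^n$, every polynomial in the entries of $M_n$ has C-finite expectation.

**Lemma 1.** *Every variable of a Prob-solvable loop is a matrix process with triangular matrices. Hence its moments are real-rooted.*

*Proof.* Give $x_i$ the weight $\Delta^i$, where $\Delta\ge1$ bounds the degrees in (2). An assignment does not increase weights. It maps each monomial to a multiple of itself plus lexicographically smaller monomials. One iteration therefore multiplies the row of monomials of weight at most $\Delta^D$ by a random triangular matrix. The matrices $E[A_1^{\otimes j}]$ are then triangular too. ∎

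Affine loops with mutually dependent updates also give matrix processes, as do the multi-path loops of [1] that branch on fresh coins.

**Definition 4 (Specification).** A *specification of order $k$* is a tuple $\mathbf m=(m_1,\dots,m_k)$ of real sequences. It is *consistent* if each $\mathbf m(n)$ is the moment vector of some distribution. It is *realisable* if some variable $x$ of some Prob-solvable loop has $E[x(n)^j]=m_j(n)$ for all $n\in\mathbb N$ and $j\le k$. We write $\mu_j(n)$ for the corresponding central moments.

## 4 Realisable Moment-Based Invariants

**Theorem 1 (Three moments).** *A specification of order at most $3$ is realisable if and only if it is consistent and real-rooted.*

Now let $\mathbf m$ be consistent and almost polynomial, of order $k\in\{2r,2r+1\}$ with $r\ge2$. Let $d\ge0$ be the least integer with $\mu_2=O(n^d)$, and put
$$c_j=\lim_{n\to\infty}\mu_j(n)/n^{jd/2}\in[-\infty,\infty].$$
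Let $s=2r$ if $c_{2r}$ is finite, and $s=2r-1$ otherwise. The *profile* of $\mathbf m$ is $(c_1,\dots,c_s)$.

**Theorem 2 (Any number of moments).** *Let $\mathbf m$ be consistent and almost polynomial, of order $k\ge4$.*

*(a) If $\mathbf m$ is realisable, or more generally gives the moments of a matrix process, then its profile is finite and lies in the closure of $B_{d,s}$.*

*(b) If its profile lies in the relative interior of $B_{d,s}$, then $\mathbf m$ is realisable.*

Thus all moments of order below $2r$ must respect the scale set by the variance. In the situation of (b), the lower-order terms are constrained only by consistency. Gaussian profiles with $d=1$ lie on the boundary, and we settle them at order four.

**Theorem 3 (Linear variance).** *An almost polynomial specification of order $4$ with $\mu_2=\Theta(n)$ is realisable if and only if it is consistent, $\mu_3=O(n)$, and $\lim\mu_4/\mu_2^2\in[3,\infty]$.*

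The next theorem makes no assumption on the form or growth of the other moments.

**Theorem 4 (Least kurtosis).** *Let $\beta_d$ be the infimum of $\liminf_n\mu_4/\mu_2^2$ over all variables of Prob-solvable loops with $\mu_2=\Theta(n^d)$. Then $\beta_d=1$ for even $d$, and $\beta_1=3$. For odd $d$, with an absolute constant $C$,*
$$1+\frac1{1+2\sqrt{\pi d}}\ \le\ \beta_d\ \le\ 1+\frac C{\sqrt d}.$$

Section 5 proves Theorems 2(a) and 4. Section 6 proves the remaining statements.

## 5 Scaling Limits of Probabilistic Loops

**Theorem 5 (Scaling limits).** *Let $X_n$ be a matrix process with $E[X_n^2]=O(n^d)$, where $d\in\mathbb N$. Suppose that $\limsup\|X_n\|_p^{1/n}\le1$ for some $p>2$. Let $\nu$ be a weak limit point of the laws of $X_n/n^{d/2}$. Then:*

*(a) $\|X_n\|_q=O(n^{d/2})$ for every $q<p$.*

*(b) $\nu$ is a weak limit of mixtures of laws from $\mathcal P_d$, with uniformly bounded second moments.*

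*(c) If $f$ is a $\nu$-integrable polynomial with $E[f(P)]\ge0$ for all $P\in\mathcal P_d$, then $\int f\,d\nu\ge0$.*

*Proof.* Let $\Sigma$ be the support of $A_1$, let $S$ be the monoid it generates, and let $\mathcal A$ be the linear span of $S$. Products of at most $l_0$ elements of $\Sigma$ span $\mathcal A$, for some $l_0$.

**Step 1: Minimisation.** Restrict the matrices to the span of the rows $ws$ with $w\in\operatorname{supp}v$ and $s\in S$. Then factor out the rows that annihilate $\mathcal Au$. This leaves $X_n$ unchanged. Afterwards, a matrix $x$ with $wsxs'u=0$ for all $w\in\operatorname{supp}v$ and $s,s'\in S$ is zero. So, with $M'$ an independent copy of $M$,
$$x\mapsto\Big(\sum_{i,j\le l_0}E|vM_ixM_j'u|^q\Big)^{1/q}$$
is a norm for each $q\ge1$. Substituting a third independent product for $x$ gives $E|M_n|^q\le C\sum_{i\le2l_0}E|X_{n+i}|^q$. Hence $M_n$ inherits both growth hypotheses.

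**Step 2: Grading by growth.** For $a\ge0$, let $F_a$ be the space of linear forms $\phi$ on $\mathcal A$ with $E[\phi(M_n)^2]=O(n^a)$. Put $I_0=\mathcal A$, and let $I_{a+1}$ be the annihilator of $F_a$. By Step 1, $I_{d+1}=0$.

For $s\in\Sigma$, all linear forms $\psi$ satisfy $\psi(s)^2\le C_sE[\psi(A_1)^2]$, because the left side vanishes whenever the right side does. Thus $E[\phi(sM_n)^2]$ and $E[\phi(M_ns)^2]$ are at most $C_sE[\phi(M_{n+1})^2]$. It follows that every $I_a$ is a two-sided ideal.

Choose complements $I_a=V_a\oplus I_{a+1}$. Write $x^{[a]}$ for the $V_a$-component of $x$, which we call its *level $a$*, and put $\delta_tx=\sum_at^ax^{[a]}$. For a linear form $\phi$, the form $\phi_a(x)=\phi(x^{[a]})$ lies in $F_a$. If $a\ge1$ and $\phi_a\ne0$, it does not lie in $F_{a-1}$. In particular, $\hat M_n=\delta_{1/\sqrt n}M_n$ is bounded in $L^2$.

We claim that $V_aV_b\subseteq I_{a+b}$. Consider the quadratic forms
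$$G_n(\phi)=\frac1n\sum_{i=1}^nE\big[\phi(\delta_{1/\sqrt n}M_i)^2\big].$$
Let $g_{ab}$ be the Cesàro limit of $i^{-(a+b)/2}E[\phi_a(M_i)\phi_b(M_i)]$. By Proposition 1,
$$G_n(\phi)\to G(\phi)=\sum_{a,b}g_{ab}\int_0^1t^{a/2}t^{b/2}\,dt.$$
The matrix $(g_{ab})$ is positive semidefinite and the matrix of integrals is positive definite. So $G(\phi)=0$ forces every $g_{aa}$ to vanish. By Proposition 1 again, $\phi$ then vanishes on $I_1$.

Take $0\ne\phi\in F_c$. Let $t$ be the largest $a+b$ with $\phi(V_aV_b)\ne0$, and suppose $t>c$. The bilinear forms $\psi_n(x,y)=n^{-t/2}\phi(\delta_{\sqrt n}x\cdot\delta_{\sqrt n}y)$ converge to $\psi(x,y)=\sum_{a+b=t}\phi(x^{[a]}y^{[b]})$. Moreover,
$$(G_n\otimes G_n)(\psi_n)=n^{-t-2}\sum_{i,j=1}^nE[\phi(M_{i+j})^2]=O(n^{c-t}).$$
Hence $\psi$ lies in $\ker(G\otimes G)=\ker G\otimes\mathcal A^*+\mathcal A^*\otimes\ker G$, and so vanishes on $I_1\times I_1$. The remaining products $V_0V_t$ and $V_tV_0$ lie in $I_{c+1}$, where $\phi$ vanishes. This contradicts the choice of $t$ and proves the claim.

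By the claim, locally uniformly as $t\to0$,
$$\delta_t(\delta_t^{-1}x\cdot\delta_t^{-1}y)\ \to\ x\star y:=\sum_{a,b}(x^{[a]}y^{[b]})^{[a+b]}. \tag{3}$$
So $\star$ is an associative graded product, and each $\delta_t$ with $t>0$ is an automorphism of it.

**Step 3: Moment bounds.** Let $2<q<q'<p$. The sequence $M_n^{[0]}$ is an i.i.d. product in the algebra $(V_0,\star)\cong\mathcal A/I_1$. By Lemma 2 below, applied to the regular representation, it is bounded in $L^{q'}$.

We prove $y_n:=\|M_n^{[a]}\|_q=O(n^{a/2})$ by induction on $a$. Let $a\ge1$ and $n\ge K$. Cut the product into $K$ blocks of length $\lfloor n/K\rfloor$ or $\lceil n/K\rceil$. Let $Z_j$ and $Y_j$ be levels $0$ and $a$ of block $j$, and let $y^*=\max_{1\le i\le\lceil n/K\rceil}y_i$.

Expand each block into its levels. Only terms of total level at most $a$ contribute to $M_n^{[a]}$. By independence and induction, those using only levels below $a$ have total $L^q$ norm at most $C_Kn^{a/2}$. The others are
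$$T_j=(Z_1\star\dots\star Z_{j-1})\star Y_j\star(Z_{j+1}\star\dots\star Z_K).$$
Each bracket is distributed as some $M_i^{[0]}$. Hence $\|T_j\|_q\le C_0y^*$, with $C_0$ independent of $K$.

The event $\Omega_j=\{|Y_j|>Rn^{a/2}\}$ has probability at most $C/R^2$. We split $T_j$ into three parts.

- Outside $\Omega_j$, its norm is at most $CRn^{a/2}$.
- The events on which $\Omega_j$ alone occurs are disjoint for different $j$. The sum of these parts has norm at most $C_0K^{1/q}y^*$.
- The rest has norm at most $\sum_{i\ne j}\|T_j1_{\Omega_i}\|_q\le C_Ky^*\max_i\|Z_i1_{\Omega_i}\|_q$. By Hölder's inequality and the $L^{q'}$ bound, this is at most $y^*/K$ once $R=R(K)$ is large.

Therefore $y_n\le(C_0K^{1/q}+1)y^*+C_Kn^{a/2}$. Since $q>2$, we can fix $K$ with $(C_0K^{1/q}+1)\sqrt{2/K}\le\frac12$. As $\lceil n/K\rceil\le2n/K$, strong induction on $n$ gives $y_n=O(n^{a/2})$. So $\hat M_n$ is bounded in $L^q$, which proves (a).

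**Step 4: Level one is conditionally centred.** Let $\mathcal L$ and $\Gamma$ be the sets of weak limit points of the laws of $\hat M_n$ and $M_n^{[0]}$, respectively. Their $q$th moments are uniformly bounded. Write $*$ for convolution with respect to $\star$.

The set $\Gamma$ is a commutative semigroup. If $\gamma,\gamma'\in\Gamma$ are limits along $n_i,n_i'$, we may assume $n_i'-n_i\to\infty$. A limit point $\gamma''$ along these differences satisfies $\gamma*\gamma''=\gamma'$. So $\Gamma$ is a group. Let $\eta$ be its identity. For $\Lambda\in\mathcal L$, $\gamma\in\Gamma$ and $K\ge1$,
$$\Lambda*\gamma\in\mathcal L,\qquad\eta*\Lambda=\Lambda*\eta=\Lambda,\qquad\delta_{1/\sqrt K}(\Lambda^{*K})\in\mathcal L. \tag{4}$$
These follow from (3), since a block of length $o(n)$ retains only level $0$ in the limit. For the first, append such a block. For the second, split off a block of length $\lfloor\sqrt n\rfloor$ at either end, which exhibits a factor from $\Gamma$. For the third, concatenate $K$ blocks of equal length.

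We claim that every $g$ with law $\Lambda\in\mathcal L$ satisfies
$$E[g^{[1]}\mid g^{[0]}]=0. \tag{5}$$
Suppose first that $g^{[0]}$ has law $\eta$. Let $h=g_1\star\dots\star g_K$ for independent copies $g_j$ of $g$. Obtain $h_j$ from $h$ by replacing every factor except the $j$th by its level $0$. Then $h_j$ has law $\Lambda$ by (4), while $h_j^{[0]}=h^{[0]}$ and $h^{[1]}=\sum_jh_j^{[1]}$. For bounded measurable $f$ we get
$$E[h^{[1]}f(h^{[0]})]=K\,E[g^{[1]}f(g^{[0]})].$$
The left side is $O(\sqrt K)$ by (4), so (5) holds in this case. If $g^{[0]}$ has law $\gamma$, apply this case to $\Lambda*\gamma^{-1}$. Convolving with $\gamma$ recovers $\Lambda$ and preserves (5).

**Step 5: Gaussian replacement.** Take $2<q<\min(3,p)$. Fix $K$ and put $\varepsilon=K^{-1/2}$. Cut $M_n$ into $K$ blocks as in Step 3 and pass to a subsequence. By (3), $\nu$ is the law of $\ell(\delta_\varepsilon(g_1\star\dots\star g_K))$, where $\ell(x)=vx^{[d]}u$. Here the $g_j$ have laws in $\mathcal L$, and $v,g_1,\dots,g_K$ are independent.

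Let $Z_j=g_j^{[0]}$, and let $\sigma_j$ be the square root of the conditional covariance of $g_j^{[1]}$ given $Z_j$. With fresh standard Gaussians $\zeta_j$ on $V_1$, define
$$\tilde g_j=Z_j+\sigma_j\zeta_j+E[g_j^{[2]}\mid Z_j],$$
$$L_j=\delta_\varepsilon(\tilde g_1\star\dots\star\tilde g_j),\qquad R_j=\delta_\varepsilon(g_{j+1}\star\dots\star g_K).$$
All three are bounded in $L^q$, uniformly in $j$ and $K$. For $\tilde g_j$ this is Jensen's inequality. For $R_j$ it follows from Step 3, since $R_j$ is a limit in law of variables $\delta_{1/\sqrt n}M_i$ with $i\le n$.

For $L_j$, expand $L_j^{[a]}$ as $\varepsilon^a$ times a sum of terms with $b$ factors of level $1$ and $c$ factors of level $2$, where $b+2c=a$. Each term has bounded $L^q$ norm, because every nonempty run of factors $Z_i$ has its law in $\Gamma$. Fix the positions of the level-$2$ factors, in one of at most $K^c$ ways. Given all $Z_i$, the at most $K^b$ remaining terms are orthogonal Gaussian polynomials. Apply the first inequality of (1) conditionally, and then Minkowski's inequality in $L^{q/2}$. This bounds the norm of their sum by $CK^{b/2}$. As $\varepsilon^aK^{c+b/2}=1$, the bound on $L_j$ follows.

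We now replace $g_j$ by $\tilde g_j$, one index at a time. Let $f$ and its first three derivatives be bounded. The variables $U_a=\ell(L_{j-1}\star g_j^{[a]}\star R_j)$ are bounded in $L^q$ by independence. Taylor's formula gives
$$E\,f\Big(\sum_a\varepsilon^aU_a\Big)=E\Big[f(U_0)+f'(U_0)(\varepsilon U_1+\varepsilon^2U_2)+\tfrac12f''(U_0)\varepsilon^2U_1^2\Big]+O(\varepsilon^q).$$
The same formula holds with $\tilde g_j$ in place of $g_j$. Conditioning on $(v,L_{j-1},Z_j,R_j)$ and using (5), we see that the two main terms agree. Hence the law $\nu_K$ of $\ell(L_K)$ satisfies
$$\Big|\int f\,d\nu_K-\int f\,d\nu\Big|=O(K^{1-q/2})\to0.$$
Given $v$ and all $Z_i$, the variable $\ell(L_K)$ is a Gaussian polynomial whose terms have degrees of the form $d-2c$. It therefore belongs to $\mathcal P_d$. This proves (b).

**Step 6: Polynomial inequalities.** Let $\nu_K^\tau$ be the part of the mixture $\nu_K$ contributed by polynomials with $\|P\|_2\le\tau$. The omitted mass is at most $C/\tau^2$. By (1), each moment of $\nu_K^\tau$ is bounded in $K$. Along a subsequence, $\nu_K^\tau$ therefore converges to a measure $\nu^\tau\le\nu$ with $\int f\,d\nu^\tau\ge0$. The measure $\nu-\nu^\tau$ is dominated by $\nu$ and has mass at most $C/\tau^2$. Letting $\tau\to\infty$ proves (c). ∎

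It remains to prove the lemma used in Step 3.

**Lemma 2.** *Let $M_n$ be as in Definition 3 and bounded in $L^2$, with $\limsup\|M_n\|_p^{1/n}\le1$ for some $p>2$. Then $M_n$ is bounded in $L^q$ for $2\le q<p$.*

*Proof.* Define $S$ and $l_0$ as above. Let the law of $Z$ be a weak limit point of the Cesàro averages of the laws of $M_n$. Then $Z\in L^2$. For an independent step $A$, both $AZ$ and $ZA$ are distributed as $Z$.

The seminorm $N(w)=E|Zw|$ on columns satisfies $E[N(Aw)]=N(w)$, so its kernel $U_1$ is $S$-invariant. Let $U_2$ be spanned by $U_1$ and the ranges of all $z\in\operatorname{supp}Z$. It is also $S$-invariant, since $S\cdot\operatorname{supp}Z\subseteq\operatorname{supp}Z$.

The variables $N(AZw)$ and $N(Zw)$ have equal $L^2$ norms, and the second is the conditional expectation of the first given $Z$. So they are equal almost surely. By continuity and iteration, $N(szw)=N(zw)$ for all $s\in S$ and $z\in\operatorname{supp}Z$. Thus $S$ acts boundedly on $U_2/U_1$.

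The matrix $Z$ acts as zero on $U_1$ and on the quotient by $U_2$. Let $H_n$ be the product induced on an irreducible composition factor of either space, and put $h_n=E|H_n|^p$ in an operator norm. By irreducibility, for nonzero endomorphisms $x,y$ of this factor there is $s\in S$ with $xsy\ne0$. By compactness, $|x|^p|y|^p\le C\sum_{i\le l_0}E|xH_iy|^p$. Consequently
$$h_nh_{n'}\le C\sum_{i\le l_0}h_{n+i+n'}\le C'h_{n+n'}.$$
So $h_n/C'$ is supermultiplicative. It grows subexponentially, which forces $h_n\le C'$.

It follows that $|H_n|^q$ is uniformly integrable. Since $Z$ acts as zero, the Cesàro averages of $E|H_n|^q$ tend to $0$ along a subsequence. Some $\|H_n\|_q$ is thus below $1$, and by submultiplicativity $\|H_n\|_q$ decays exponentially.

We have put the matrices in block triangular form, where at most one diagonal block has bounded products and all others decay exponentially in $L^q$. Expand $M_n$ according to the times at which an off-diagonal block is used. By independence, $\|M_n\|_q$ is bounded by a finite sum of convolutions of summable sequences with at most one bounded sequence. Such convolutions are bounded. ∎

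*Proof of Theorem 2(a).* Subtracting the mean from a matrix process gives another one, by taking a direct sum with $E[A_1]$. Apply Theorem 5 to it with $p=2r$. By part (a), the $c_j$ with $j<2r$ are finite and are the moments of $\nu$. By Fatou's lemma, $\int x^{2r}d\nu\le c_{2r}$.

Suppose the profile lies outside the closure of $B_{d,s}$. Separation gives $f=\sum_{j\le s}f_jx^j$ with $E[f(P)]\ge0$ on $\mathcal P_d$ and $f_0+\sum_{j\ge1}f_jc_j<0$. If $s=2r$, taking large multiples of a nonzero $P$ shows that $f_{2r}\ge0$. In either case $\int f\,d\nu<0$, contradicting Theorem 5(c). ∎

*Proof of Theorem 4.* Let $W_n$ be a random walk with standard Gaussian vector steps. For $P\in\mathcal P_d$, the parity condition makes
$$n^{d/2}P(W_n/\sqrt n) \tag{6}$$
a polynomial in $n$ and $W_n$. A loop can assign it to a variable, and its $j$th moment is $n^{jd/2}E[P^j]$. For even $d$, a fair random sign times $n^{d/2}$ gives $\beta_d=1$.

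Let $d$ be odd, and let $\beta$ be the infimum of $E[P^4]/E[P^2]^2$ over nonzero $P\in\mathcal P_d$. By (6), $\beta_d\le\beta$.

For the converse, restrict a centred loop variable to even or to odd $n$. This is a matrix process whose moments have positive roots. After scaling, its variance is asymptotic to $n^d$, and its kurtosis has a limit in $[1,\infty]$. If the limit is finite, Theorem 5 applies with $p=4$, and $\int x^2d\nu=1$. On $\mathcal P_d$ we have
$$E[P^4-2\beta P^2+\beta]\ge\beta(E[P^2]-1)^2\ge0.$$
Hence $\int x^4d\nu\ge\beta$, and by Fatou's lemma the limiting kurtosis is at least $\beta$. So $\beta_d=\beta$, and in particular $\beta_1=3$.

For the lower bound, let $E[P^2]=1$, $Q=P^2-1$ and $\omega=E[Q^2]=E[P^4]-1$. The function $F=\int_0^P4|t^3-t|\,dt$ is odd in $\zeta$. It satisfies $|F|\ge1-Q^2$ and $|\nabla F|=2|Q||\nabla Q|$. By (1) and Cauchy–Schwarz,
$$1-\omega\le E|F|\le2\sqrt{\pi/2}\,\sqrt\omega\,\sqrt{2d\omega}=2\sqrt{\pi d}\;\omega.$$

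For the upper bound we may assume that $d$ is large, since $\beta_d\le3$. Let $l$ be the largest odd integer with $2l-1\le d$, let $T_l$ be the Chebyshev polynomial, and put $L=8\sqrt l$. Define
$$J=\int_0^1\frac{T_l(t)^2}{t^2}\,dt,\qquad P(x)=\frac1J\int_0^{x/L}\frac{T_l(t)^2}{t^2}\,dt.$$
On $[0,1]$ we have $|T_l(t)|=|\sin(l\arcsin t)|$, so $J\ge l/C$. For $|x|\le L$ this gives $0\le1-|P(x)|\le\min\{1,C/(\sqrt l\,|x|)\}$. For $|x|>L$ we have $1\le|P(x)|\le C(2|x|/L)^{2l}$. Since $E[\zeta^{8l}]\le(8l)^{4l}$,
$$E[(P^2-1)^2]\le Cl^{-1/2}+C2^{-4l}.$$
So the odd polynomial $P$ has kurtosis $1+O(d^{-1/2})$. ∎

## 6 Synthesis of Prob-Solvable Loops

**Outputs.** An *output* is a polynomial in the variables of a Prob-solvable loop. A tuple of sequences is *attained* if it gives the moments of an output for all large $n$.

Loops can run side by side independently, and a variable can hold one fixed draw or a fresh draw in each iteration. If $b$ is a $\{0,1\}$-valued output independent of $Y,Y'$, then $bY+(1-b)Y'$ is their mixture. In particular, the attained tuples form a convex set.

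The delay line $z_0:=0$, $z_{i+1}:=z_i$, started at $(1,0,\dots,0)$, gives the indicators of $n=i$. Together with a counter and updates $z:=\theta z$, this makes every real-rooted sequence a deterministic output. The indicators also let us replace an output at finitely many iterations by arbitrary finitely supported draws.

*It is therefore enough to attain the central moments.* Indeed, the hypotheses of Theorems 1–3 are preserved by the shift $n\mapsto n+1$. Attain the shifted central moments, add the mean, and repair the finitely many remaining iterations using consistency and Richter's theorem. The resulting output $Y$ has moments $\mathbf m(n+1)$ for all $n$. Append the update $x:=Y$, and initialise $x$ with moments $\mathbf m(0)$.

**Lemma 3 (Coins).** *Let $w$ be a constant in $[0,1)$ plus a decaying sequence, with $w(n)\ge0$ for large $n$. Then some $\{0,1\}$-valued output has mean $w(n)$ for all large $n$.*

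*Proof.* Treating even and odd $n$ separately, and combining the results by the outputs $(1\pm(-1)^n)/2$, we may assume that all roots are positive. We use induction on the order of the decaying part. If it is zero, one fixed draw suffices.

Otherwise let $\theta<1$ be the least root, and put $w'(n)=(w(n+1)-\theta w(n))/(1-\theta)$. This sequence has the same limit and a decaying part of smaller order. It is eventually nonnegative. Indeed, if $w$ has a root larger than $\theta$, its leading term is multiplied by a positive constant. If not, then $w=p(n)\theta^n$ with $p$ eventually nondecreasing.

By induction there is a coin $b'$ with mean $w'(n)$ for $n\ge N$, and we may assume $w(N)\in[0,1]$. Modify $b'$ to have mean $w(N)$ for $n<N$. Add the update $b:=b\,[\theta]\,b'$, and initialise $b$ as a coin of mean $w(N)$. Then $E[b(N)]=w(N)$, and from then on $E[b]$ and $w$ satisfy the same recurrence. ∎

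Write $\mathbf e_j$ for the $j$th unit vector.

**Lemma 4 (Corrections).**

*(a) Let $J\ne\emptyset$ and $\tau>0$. If $\mathbf u\pm\tau\mathbf e_j$ is attained for all $j\in J$, then so is $\mathbf u+\sum_{j\in J}\epsilon_j\mathbf e_j$ for all decaying $\epsilon_j$.*

*(b) Let $r\ge1$, and let $\rho,\rho'$ be real-rooted with $\rho$ eventually positive. Then some output has, for large $n$, moments $\rho$ and $\rho'$ of orders $2r$ and $2r+1$, and decaying moments of orders $1,\dots,2r-1$.*

*Proof.* (a) Choose $j\in J$ uniformly. Then choose the sign $+$ using a coin of mean $\frac12+|J|\epsilon_j/(2\tau)$.

(b) We have $\rho(n)\ge\theta^n$ eventually, for some $\theta>0$. So for large $R$ the sequences $w_\pm=\rho R^{-2rn}\pm\rho'R^{-(2r+1)n}$ are decaying and eventually positive. Let $b_\pm$ be coins with these means. The fair mixture of $R^nb_+$ and $-R^nb_-$ has $j$th moment $\frac12R^{jn}(w_++(-1)^jw_-)$. For large $R$ these moments are as required. ∎

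*Proof of Theorem 1.* Necessity follows from Lemma 1. For sufficiency, set any unspecified $\mu_2,\mu_3$ to zero and treat each parity class separately. If $\mu_2$ is eventually zero on the class, then so is $\mu_3$ by consistency, and the zero output works. Otherwise $\mu_2$ is eventually positive there, and Lemma 4(b) applies with $r=1$. ∎

**Delayed Walks.** To control lower-order terms, we imitate a random variable with arbitrary formal cumulants $\kappa_1,\dots,\kappa_k\in\mathbb R$. Even $\kappa_2<0$ is allowed. By Vandermonde's determinant, there are finitely supported positive measures $\Pi_\pm$ with $\kappa_j=\int x^j\,d\Pi_+-\int x^j\,d\Pi_-$ for $2\le j\le k$.

Start $\xi$ at $\kappa_1$ plus a centred compound Poisson draw with Lévy measure $\Pi_+$. In each iteration after the $N$th, add a fresh centred compound Poisson draw with Lévy measure $\Pi_-/N$. For $n\ge N$, the mean of $\xi$ is $\kappa_1$ and its $j$th cumulant is
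$$\kappa_j+\frac nN\int x^j\,d\Pi_-\qquad(2\le j\le k). \tag{7}$$
So its $j$th moment is a polynomial in $n$ of degree at most $j/2$. As $N\to\infty$, these polynomials converge coefficientwise to the prescribed formal moments.

*Proof of Theorem 2(b).* Let $\mathcal V$ be the space of tuples $(u_1,\dots,u_k)$ of polynomials with $\deg u_j\le jd/2$. Let $\mathcal R\subseteq\mathcal V$ be the convex set of attained tuples. Let $\pi(\mathbf u)_j$ be the coefficient of $n^{jd/2}$ in $u_j$, taken as $0$ when $jd$ is odd. We first show that
$$\pi(\mathbf u)\in\operatorname{relint}B_{d,k}\ \Longrightarrow\ \mathbf u\in\operatorname{int}\mathcal R. \tag{8}$$
By (6), $\pi(\mathcal R)\supseteq B_{d,k}$. The affine hull of $B_{d,k}$ is $\pi(\mathcal V)$, as one sees from constants when $d$ is even and from centred Gaussians when $d$ is odd. Since $\operatorname{int}\overline{\mathcal R}=\operatorname{int}\mathcal R$, it suffices to show that $\overline{\mathcal R}$ is invariant under translation by $\ker\pi$. For $d=0$ this kernel is zero, so let $d\ge1$.

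Let $Y$ attain $\mathbf u\in\mathcal R$, and put $u_0=1$. Take $\sigma,t\in\mathbb R$ and a polynomial $p$ of degree at most $(d-1)/2$. Let $\xi$ be an independent delayed walk for the formal moments $(t,0,\dots,0)$. The output $\sigma Y+p(n)\xi$ attains a tuple in $\mathcal V$. Letting $N\to\infty$ gives
$$\big(\sigma^ju_j+t\,j\sigma^{j-1}p\,u_{j-1}\big)_{j\le k}\in\overline{\mathcal R}.$$
As $t$ is arbitrary, $\overline{\mathcal R}$ is invariant along $(j\sigma^{j-1}pu_{j-1})_j$. The invariant directions form a linear space. Varying $\sigma$ shows that it contains each $pu_{j-1}\mathbf e_j$.

The polynomials $u_i$ that occur in $\mathcal R$ span all polynomials of degree at most $id/2$. To see this, put $h=\lfloor d/2\rfloor$. Deterministic outputs of degree at most $h$ give all degrees up to $ih$, by polarisation. For odd $d$, the outputs $n^h(\alpha+W_n)$, with $W_n$ a scalar Gaussian walk and $\alpha$ varying, also give $n^{ih+l}$ for every integer $0\le l\le i/2$.

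Hence the products $pu_{j-1}$ span all polynomials of degree at most $\lfloor(d-1)/2\rfloor+\lfloor(j-1)d/2\rfloor$. This is the largest integer below $jd/2$, so (8) follows.

We now attain $\boldsymbol\mu=(\mu_1,\dots,\mu_k)$. The set $B_{d,s}$ is a projection of $B_{d,k}$. Thus there is $\mathbf c'\in\operatorname{relint}B_{d,k}$ with $c_j'=c_j$ for $j<2r$ and $c_{2r}'<c_{2r}$. Let $u_j$ be the polynomial part of $\mu_j$ for $j<2r$, and let $u_j=c_j'n^{jd/2}$ for $j\ge2r$. By (8), $\mathbf u/(1-\lambda)\in\operatorname{int}\mathcal R$ for some small $\lambda>0$.

The sequence $\mu_{2r}-u_{2r}$ is eventually positive. Lemma 4(b) gives an attained tuple $\mathbf y$ with $y_j=(\mu_j-u_j)/\lambda$ for $2r\le j\le k$, and with $y_j$ decaying for $j<2r$. Then $(\boldsymbol\mu-\lambda\mathbf y)/(1-\lambda)$ differs from $\mathbf u/(1-\lambda)$ by decaying sequences, so it is attained by Lemma 4(a). Its mixture with $\mathbf y$, with weights $1-\lambda$ and $\lambda$, is $\boldsymbol\mu$. ∎

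*Proof of Theorem 3.* Here $d=1$ and $c_2>0$. Theorem 2(a) requires $c_3=0$ and $c_4\ge3c_2^2$, which are the stated growth conditions. If the inequality is strict, Theorem 2(b) applies.

Suppose $c_4=3c_2^2$. The polynomial parts of the cumulants $(\mu_2,\mu_3,\mu_4-3\mu_2^2)$ then have the form $\mathbf an+\mathbf b$, with $\mathbf a=(a_2,a_3,a_4)$ and $a_2>0$. Adding a constant to $\mu_2$, $\mu_3$ or $\mu_4$ preserves this form. By Lemma 4(a), it suffices to obtain every such pair $(\mathbf a,\mathbf b)$.

Let $\mathcal C\subseteq\mathbb R^6$ be the set of pairs that give the cumulants of a centred output for large $n$. It is closed under addition and under the scaling $(a_j,b_j)\mapsto(\sigma^ja_j,\sigma^jb_j)$. By (7), $\overline{\mathcal C}$ contains every $(\mathbf0,\mathbf b)$. Random walks with two-point steps give any $a_2>0$ and any $a_3$, with some $a_4$.

To adjust $a_4$ we use a walk with feedback. Fix $\alpha\in\mathbb R$ and $N\ge1$. Keep independent standard Gaussians $\zeta_i$, $i>-N$, in a delay line, and put
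$$Y_n=\sum_{i=1}^ns_i\zeta_i,\qquad s_i=1-\frac\alpha{N^2}(\zeta_{i-1}+\dots+\zeta_{i-N})^2.$$
This output is symmetric and has variance $nE[s_1^2]$. At step $n$ its fourth cumulant increases by
$$6\operatorname{Cov}(Y_{n-1}^2,s_n^2)+3\operatorname{Var}(s_n^2).$$
For $n>2N$, write $Y_{n-1}=Y'+U_1+U_2$, where $U_2$ collects the last $N$ steps and $U_1$ the $N$ steps before them. The pair $(Y',U_1)$ is independent of $s_n$. Also, $Y'$ is centred and independent of $(U_2,s_n)$. So the covariance equals $\operatorname{Cov}((U_1+U_2)^2,s_n^2)$, which does not depend on $n$.

Let $\gamma_1,\gamma_2$ be the sums of the $\zeta_i$ over these two windows, divided by $\sqrt N$. As $N\to\infty$, in every $L^q$,
$$(U_1+U_2)/\sqrt N=\gamma_1+\gamma_2+o(1),\qquad N(s_n^2-1)=-2\alpha\gamma_2^2+o(1).$$
The covariance therefore tends to $-4\alpha$, and the slopes $\mathbf a$ tend to $(1,0,-24\alpha)$. Cancelling the constant terms by (7), we obtain $((1,0,t),\mathbf0)\in\overline{\mathcal C}$ for all real $t$. Scaling gives $((0,0,t),\mathbf0)\in\overline{\mathcal C}$. Hence $\mathcal C$ is dense in the half-space $a_2>0$.

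Finally, $\mathcal C$ contains nonempty open sets $O$ arbitrarily close to the origin. To get one, scale down random walks whose steps and starting values have cumulants near $(1,0,0)$. For a target $z$ in the half-space and $O$ close enough to the origin, the open set $z-O$ meets $\mathcal C$. Thus $z\in\mathcal C+\mathcal C\subseteq\mathcal C$. ∎

## 7 Examples and Effectiveness

**Examples.** All specifications in Table 1 are polynomial and consistent.

| Moments $(m_1,m_2,\dots)$ | Realisable | Reason |
|---|---|---|
| $(0,\,n,\,n^5)$ | yes | Theorem 1 |
| $(0,\,n,\,0,\,2n^2)$ | no | Theorem 3 |
| $(0,\,n^2,\,0,\,1.1n^4)$ | yes | Theorem 2(b) |
| $(0,\,n^3,\,0,\,1.1n^6)$ | no | Theorem 4 |
| $(0,\,n+10,\,0,\,3(n+10)^2-50n)$ | yes | Theorem 3 |
| $(0,\,n,\,0,\,n^3,\,0)$ | yes | Theorem 2(b) |
| $(0,\,n,\,0,\,n^3,\,0,\,n^5)$ | no | Theorem 2(a): infinite profile |
| $(0,\,n,\,0,\,6n^2,\,0,\,59n^3)$ | no | Theorem 2(a): $t_1t_3<t_2^2$ |
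| $(0,\,n,\,0,\,6n^2,\,0,\,61n^3)$ | yes | Theorem 2(b) |

**Table 1.** Realisability of some specifications.

**The Boundary.** The profile alone cannot decide all boundary cases. The specification $(0,\,n^2+1,\,0,\,(n^2+1)^2)$ has the same profile as Fig. 1(B), but it is not realisable. It would force $x(n)^2=n^2+1$ almost surely. By Lemma 1 and continuity, any $w\in\operatorname{supp}v$ and $s\in\Sigma$ would give a real-rooted sequence $f(n)=ws^nu$ with $f(n)^2=n^2+1$. On even $n$ the sign of $f$ is eventually constant. There $|f(n)|-n$ would be C-finite and asymptotic to $1/(2n)$, which is impossible.

**Finding a Loop.** For algebraic data with $d$ even or $d=1$, the conditions on the profile are Hankel tests. Whenever a specification with algebraic data is realisable, a loop can also be computed. Only finitely many moments of each draw matter, so all draws may be taken finitely supported. For a fixed shape of loop, the moments satisfy recurrences of known order, so finitely many iterations determine whether they equal $\mathbf m$. The existence of suitable coefficients is thus a decidable sentence over the reals, and one can enumerate the shapes. We claim no complexity bound for this procedure.

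## 8 Related Work

The passage from loops to closed forms of moments is due to [1] and was extended in [2,3]. The closest work in the opposite direction is that of Stankovič and Bartocci [4], who synthesise loops with linear updates from closed forms of the first three moments. Theorem 1 serves here as a baseline, and we claim no priority for synthesis at that order. To our knowledge, the obstructions from order four on, and the matching constructions at every order, are new. Deterministic loops are synthesised from polynomial invariants in [10]. In [11], deterministic loops are built to track moments of probabilistic ones, so that no distribution has to be produced.

Theorem 5 is related to the central limit theorems on nilpotent groups of Crépel and Raugi [12] and of Bénard and Breuillard [13]. We take the combination of a graded product with Lindeberg replacement from [13]; see also [14] for replacement in polynomials. In the nilpotent setting those works identify the limit, under weaker moment assumptions than ours. Loops, however, can reset, contract and randomly rescale their variables, so their matrices need not lie in any group. We therefore derive the grading from the growth of second moments, and we need the conditional centring (5).

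The group of limit laws in Step 4 is classical in the theory of tight convolution powers, which also contains structure theorems related to the first half of Lemma 2 [15]. The supermultiplicativity argument for irreducible families follows Feng [16]. Lemma 3 is an elementary relative of Soittola's theorem on positive rational sequences [17].

## 9 Conclusion

From order four on, the moment-based invariants of Prob-solvable loops obey laws that follow neither from C-finiteness nor from consistency. For almost polynomial specifications, we determined these laws up to the relative boundary of $B_{d,s}$, and exactly for four moments with linear variance. The remaining boundary cases are open, as are exponentially growing specifications of order at least four, the exact values of $\beta_d$ for odd $d\ge3$, and synthesis with in-order updates.
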